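# The cost of optimal stitching for the planar Strauss process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stitching generates exactly from the Strauss process by sampling two parts of the window separately, then accepting or rejecting their union. The partitions are arbitrary, and this paper determines how much can be gained by choosing them well. Take interaction radius 1, a fixed penalty $\gamma\in[0,1)$, rate $\lambda\ge1$, and an $L\times L$ square with $L$ larger than a constant. Over all adaptive choices of Borel partitions, the logarithm of the least expected number of rounds is $H(\lambda)+\Theta(Lf(\lambda))$ for explicit functions $H$ and $f$. For large $\lambda$ these have orders $\ln^2\lambda$ and $\ln\lambda$ when $\gamma=0$, and $\ln^3\lambda$ and $\ln^2\lambda$ when $\gamma>0$. Plain bisection attains this bound. The lower bound rests on a new inequality for partition functions at high rate. As a consequence, every measurable planar set of finite area $a$ contains at least $2a/\sqrt3+c\sqrt a$ points at mutual distances greater than 1, where $c>0$ is absolute.

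## 1 Introduction

The *Strauss process* [19] is a model for points that repel each other. For a finite set $x\subset\mathbb R^2$, let $s(x)$ count the pairs in $x$ at distance at most 1. Fix $\gamma\in[0,1)$ and set
$$h(x)=\gamma^{s(x)},\qquad 0^0=1.$$
The Strauss process $X_A$ on a bounded Borel set $A$ has unnormalized density $h$ with respect to the Poisson process of rate $\lambda$ on $A$. An interaction radius $r$ is reduced to 1 by dividing lengths by $r$ and multiplying the rate by $r^2$.

Write $|A|$ for area and $\#$ for cardinality. The logarithm of the partition function is
$$F(A)=\ln\sum_{n\ge0}\frac{\lambda^n}{n!}\int_{A^n}h(x)\,dx .$$
Basic acceptance rejection (AR) keeps a Poisson draw $x$ with probability $h(x)$, so it succeeds with probability $Z(A)=e^{F(A)-\lambda|A|}$. Its cost for hard spheres is studied in [14]. Other perfect simulation methods include:

- dominated coupling from the past [12] and its birth-death-swap version [9];
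- partial rejection sampling for $\gamma=0$ [8];
- a sampler that takes near-linear time under strong spatial mixing [2].

Their efficiency guarantees do not reach high rates. For that regime, Huber [11] introduced *stitching*. The window is split in two, each part is sampled recursively, and a single rejection step accounts for the pairs that cross the seam. Huber proves correctness for arbitrary partitions and computes the expected cost of one split. From timings, he describes the cost as exponential in $\lambda$ with a small exponent.

This leaves open both the true cost and whether curved, rough, unbalanced or adaptively chosen seams could reduce it. Both questions are answered here for $S=[0,L]^2$. Define
$$f(\mu)=\ln\sum_{n\ge0}\gamma^{n(n-1)/2}\frac{\mu^n}{n!},\qquad H(\mu)=\frac1{\ln2}\int_0^\mu f(u/2)\,\frac{du}{u}.$$
With $\beta=\ln(1/\gamma)$, these behave as follows as $\lambda\to\infty$.

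| | $f(\lambda)\sim$ | $H(\lambda)\sim$ |
|---|---|---|
| $\gamma=0$ | $\ln\lambda$ | $(\ln\lambda)^2/(2\ln2)$ |
| $0<\gamma<1$ | $(\ln\lambda)^2/(2\beta)$ | $(\ln\lambda)^3/(6\beta\ln 2)$ |

Let $T(S)$ be the infimum of the expected number of rounds over all stitching schemes, as defined in Section 2. Let $T_{\rm bis}(S)$ be the expected number for the bisection scheme implemented in [11].

**Theorem 1.** *For each $\gamma\in[0,1)$ there are $c,C>0$ such that, for all $\lambda\ge1$ and $L\ge1$,*
$$H(\lambda)+(cL-C)f(\lambda)\;\le\;\ln T(S)\;\le\;\ln T_{\rm bis}(S)\;\le\;H(\lambda)+CLf(\lambda).$$

So on a fixed square, stitching is quasi-polynomial in $\lambda$, which is better than the timings suggested. No choice of partitions makes it polynomial, or even changes the leading constant in the exponent. For large $L$, no choice improves the second term by more than a constant factor.

The term $H$ comes from a mechanism familiar from the dimerization algorithm for self-avoiding walks [1, 13]: acceptance probabilities multiply over logarithmically many levels. The main difficulty is the term $Lf(\lambda)$. It requires showing that no shape of seam, however irregular, can be cheap at high rate. Let $P=\lim_{N\to\infty}F([0,N]^2)/N^2$ be the *pressure*.

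**Theorem 2.** *For each $\gamma\in[0,1)$ there are $c_0>0$ and $\lambda_0$ such that, for every $\lambda\ge\lambda_0$ and every bounded Borel set $A\subset\mathbb R^2$ with $|A|>1/2$,*
$$F(A)\ge P|A|+c_0f(\lambda)\sqrt{|A|}.$$

Call a set *separated* if its points are at mutual distances greater than 1. Let $\rho=2/\sqrt3$.

**Corollary 3.** *There is $c>0$ such that every measurable $A\subset\mathbb R^2$ of finite area contains a separated set of at least $\rho|A|+c\sqrt{|A|}$ points.*

Blichfeldt's averaging principle [3] gives the first term. In the other direction, Oler's inequality [16] bounds the number of points in a compact convex set by $\rho|A|+\frac12\mathrm{perimeter}(A)+1$, so the order $\sqrt{|A|}$ cannot be improved.

The closest earlier work on packing appears to be Schürmann's [17, 18]. He shows, by rearranging spheres near the wall, that large optimal packings in a smooth convex container are not lattice packings. Similar rearrangements are used below. Here, however, the container has no regularity, and a gain is obtained at order $\sqrt{|A|}$ places at once.

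Section 2 defines stitching schemes, analyzes bisection, and obtains the term $H$. Section 3 proves Theorem 2 and Corollary 3. Section 4 completes the proof of Theorem 1, and Section 5 concludes. Throughout, $\lambda\ge1$, $K=f(\lambda)$, and $B(z,t)$ is the closed disc with center $z$ and radius $t$.

## 2 Stitching with arbitrary partitions

A *stitching scheme* is any algorithm of the following form that terminates with probability 1.

> **Stitch**$(A)$. Repeat rounds until one accepts. Each round is of one of two types.
>
> 1. *Direct.* Draw a Poisson process $X$ on $A$. With probability $h(X)$, return $X$.
> 2. *Stitched.* Choose a Borel partition $(A_1,A_2)$ of $A$. Draw $X_1$ by **Stitch**$(A_1)$ and $X_2$ by **Stitch**$(A_2)$. With probability $\gamma^j$, return $X_1\cup X_2$, where $j$ counts the pairs in $X_1\times X_2$ at distance at most 1.

The type and the partition may depend on everything generated before the round begins. This covers all the variants in [11].

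The Fundamental Theorem of Perfect Simulation [10] says that an almost surely terminating recursive algorithm is correct if it is correct when its recursive calls are replaced by oracles. Hence each call returns a Strauss process, conditionally on the past. A direct round accepts with probability $Z(A)$, and a stitched round with probability $e^{-\Delta}$, where
$$\Delta=F(A_1)+F(A_2)-F(A)\ge0$$
is the *seam cost*.

Let $T(A)$ be the infimum, over schemes, of the expected total number of rounds at all depths. Then $1\le T(A)\le1/Z(A)$.

**Lemma 1.** *The function $f$ is increasing and concave, with $\ln(1+\mu)\le f(\mu)\le\mu$. The asymptotics in the table hold, so $f(a\lambda)/K\to1$ for fixed $a>0$. Moreover:*

*(a) $H(\mu)\le\mu$ and $f(\mu/2)\le H(2\mu)-H(\mu)$;*

*(b) $H(\mu)-H(\mu-\nu)\le f(\nu)$ for $0\le\nu\le\mu/2$;*

*(c) $H(t\mu)-H(\mu)\le2\min\{tf(\mu),\,f(t\mu)\ln t\}$ for $t\ge1$.*

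*Proof.* Let $M$ have probabilities proportional to the terms of the series defining $f(\mu)$. Then $f'(\mu)=\mathbb E\gamma^M$, and $M$ increases stochastically with $\mu$. This gives concavity. The two bounds follow by keeping the first two terms of the series, and by replacing $\gamma$ with 1.

For $\gamma=0$, $f(\mu)=\ln(1+\mu)$. For $\gamma>0$,
$$n\ln\mu-\beta n(n-1)/2\le(\ln\mu+\beta/2)^2/(2\beta),$$
and the term $n=\lfloor\ln\mu/\beta\rfloor$ gives a matching lower bound for $f$. Integration gives the asymptotics of $H$.

Parts (a) and (c) follow from the integral, using monotonicity, $f(u)\le u$, and $f(t\mu)\le tf(\mu)$. For (b), the difference is at most
$$f(\mu/2)\log_2\frac1{1-\nu/\mu}\le\frac{2\nu}{\mu}f(\mu/2)\le f(\nu).\qquad\square$$

**Lemma 2.** *The set function $F$ is monotone and subadditive, and it is additive over sets at distance at least 1. It satisfies $f(\lambda|A|)\le F(A)\le\lambda|A|$, with equality on the left when $A$ has diameter at most 1. The pressure exists, and*
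$$F([0,L]^2)\le P(L+1)^2,\qquad P\le4K,\qquad\liminf_{\lambda\to\infty}P/K\ge\rho .$$

*Proof.* The first two sentences follow directly from the definition of $h$.

Placing copies of $[0,L]^2$ with unit gaps inside a large square shows that the limit defining $P$ exists and equals $\sup_LF([0,L]^2)/(L+1)^2$. Covering by squares of side $1/2$ gives $P\le4K$. Finally, discs of small radius $\epsilon$ centered on a triangular lattice of spacing $1+3\epsilon$ give $P\ge\rho(1+3\epsilon)^{-2}f(\pi\epsilon^2\lambda)$. $\square$

In particular, $F(S)\le16KL^2$ for $L\ge1$.

### 2.1 Bisection

The bisection scheme uses direct rounds on a rectangle $R$ when $\lambda|R|\le5$. Otherwise it halves the longer side.

**Lemma 3.** *For $L\ge1$, $\ln T_{\rm bis}(S)\le H(\lambda)+CLK$.*

*Proof.* The rectangles at depth $j$ are congruent. Their expected costs satisfy
$$T_j=e^{\Delta_j}(1+2T_{j+1})\le3e^{\Delta_j}T_{j+1}.$$
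The last level costs at most $e^5$, and the depth is at most $1+\log_2(\lambda L^2)=O(LK)$. It remains to bound $\sum_j\Delta_j$.

Suppose $R$ is split into $R_1,R_2$ by a cut of length $\ell$. Let $U$ be the part of $R_1$ within distance 1 of the cut. Then
$$F(R_1)\le F(R_1\setminus U)+F(U),\qquad F(R)\ge F(R_1\setminus U)+F(R_2).$$
So $\Delta\le F(U)\le(4\ell+2)K$. The cut lengths, one per level, sum to at most $3L$. There are $O(L)$ levels with diameter greater than 1, so these levels contribute $O(LK)$.

At each remaining level, $\mu=\lambda|R|\le\lambda/2$ and
$$\Delta=2f(\mu/2)-f(\mu)\le f(\mu/2)\le H(2\mu)-H(\mu).$$
These bounds telescope to at most $H(\lambda)$. $\square$

### 2.2 Reducing to a tree

**Lemma 4.** *For every $A$, either $T(A)=1/Z(A)$, or there is a partition with*
$$T(A)\ge e^{\Delta}\left(\tfrac12+T(A_1)+T(A_2)\right).$$

*Proof.* Let $t$ be the smaller of $1/Z(A)$ and the infimum of $e^\Delta(1+T(A_1)+T(A_2))$ over partitions. Given the past, the expected cost of any round on $A$ is at least $t$ times its probability of accepting. Exactly one round on $A$ accepts, so summing over rounds gives $T(A)\ge t$.

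If $t=1/Z(A)$, the first alternative holds. Otherwise choose a partition within $1/2$ of the infimum. $\square$

Apply Lemma 4 repeatedly, starting from $S$. Since $T$ drops by at least $1/2$ at each level, this produces a finite binary tree of sets. Its leaves satisfy $T=1/Z$. Fix this tree from now on.

Along a downward path $A_0,\dots,A_m$, let $\Delta_i$ be the seam cost at $A_i$ and put $U_i=A_{i-1}\setminus A_i$. Then
$$\ln T(A_0)\ge\ln T(A_m)+\sum_{i<m}\Delta_i,\qquad\sum_{i<m}\Delta_i=\sum_{i=1}^mF(U_i)+F(A_m)-F(A_0).\tag{1}$$
If $A_m$ is a leaf, this becomes
$$\ln T(A_0)\ge\sum_{i=1}^mF(U_i)+\lambda|A_m|-F(A_0).\tag{2}$$

**Lemma 5.** *Let $L\ge1$ and $0<\epsilon\le1$. Every node $A$ with $|A|\ge\epsilon L^2$ satisfies*
$$\ln T(A)\ge H(\lambda)-2K\ln(8/\epsilon)-6K.$$

*Proof.* Start at any node $A$, follow the child of larger area down to a leaf, and put $\mu_i=\lambda|A_i|$. By Lemmas 1 and 2,
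$$F(U_i)\ge f(\mu_{i-1}-\mu_i)\ge H(\mu_{i-1})-H(\mu_i),\qquad \mu_m\ge H(\mu_m).$$
Hence (2) gives
$$\ln T(A)\ge H(\lambda|A|)-F(A).\tag{3}$$

The loss $F(A)$ can be too large, so (3) needs refining. For a node of positive area, put $u(A)=2K\lambda|A|/F(A)$, and let $\bar H(u)=H(\min\{u,\lambda\})$. The claim is that
$$\ln T(A)\ge\bar H(u(A))-6K.\tag{4}$$
Use induction from the leaves, with three cases.

- Suppose $F(A)\le2K$. Apply Lemma 1(c) with $\mu=\lambda|A|$ and $t=2K/F(A)$. Since $f(\mu)\le F(A)$, it gives $H(u(A))\le H(\mu)+4K$. Now use (3).
- Suppose $F(A)>2K$ and $A$ is a leaf. Then $\ln T(A)=\lambda|A|-F(A)\ge u(A)-2K\ge H(u(A))-2K$.
- Suppose $F(A)>2K$ and $A$ has children. Some child $A'$ of positive area has $F(A')/|A'|\le(F(A)+\Delta)/|A|$. Thus $u(A')\ge u(A)/(1+\Delta/(2K))$. By Lemma 1(c), $\bar H$ is $2K$-Lipschitz in $\ln u$, so $\bar H(u(A'))\ge\bar H(u(A))-\Delta$. Now use (1).

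This proves (4). If $|A|\ge\epsilon L^2$, then $F(A)\le16KL^2$ gives $u(A)\ge\epsilon\lambda/8$. The Lipschitz bound finishes the proof. $\square$

## 3 The effect of a boundary

At high rate, the Strauss process in a large window mostly looks like a triangular lattice with a cluster of points at each site. Restrict a randomly positioned copy of it to $A$. Near an exposed point of $A$, there is a fixed positive chance that the clusters can be rearranged to make room for one more. The process $X_A$ is very unlikely to waste such room, and this discrepancy gives a lower bound on $F(A)$.

### 3.1 Six moves

A *lattice* will mean any congruent copy of the triangular lattice with spacing 1. A *move* is a pair $(J,\Lambda)$, where $J$ is a nonempty finite separated set and $\Lambda$ is a lattice. Let $Y$ be the set of points of $\Lambda$ within distance 1 of $J$. The move *improves* a set $D$ if
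$$J\subset D\quad\text{and}\quad\#(Y\cap D)<\#J .$$
The picture is that $Y\cap D$ is removed from $\Lambda\cap D$ and replaced by $J$.

**Lemma 6.** *There are six moves, each with $J\subset B(0,2)$, and a radius $R_0$ with the following property. If $D$ contains the origin and misses the open disc with center $(0,R_0)$ and radius $R_0$, then one of the moves improves $D$.*

*Proof.* Call a point *high* if its second coordinate is positive. The moves will be chosen without reference to $D$. Then $R_0$ can be taken so large that the disc contains all high points of the six sets $Y$.

Suppose that no move improves $D$. This gives the following rule.

> If $J\subset D$, and all points of $Y$ are high except for those in a given list of $\#J$ points, then every listed point is in $D$.

Let $e(\alpha)$ be the unit vector at angle $\alpha$ degrees. Let $\Lambda(x,\theta)$ be the lattice containing the rhombus
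$$x,\qquad y=x+e(-\theta-30),\qquad v=x+e(-\theta+30),\qquad w=x+\sqrt3\,e(-\theta).$$
For $0<b\le1/2$, the lattice points within distance 1 of $x+be(-\theta)$ are exactly $x,y,v$. Indeed, the other four neighbors of $x$ lie at right or obtuse angles to $e(-\theta)$, and all remaining points are at distance at least $\sqrt3$ from $x$.

*Step 1.* Let $p=te(220)$ with $0<t\le1/10$. Use $J=\{0\}$ and $\Lambda(p,-40)$. Then $Y=\{p,\,p+e(10),\,p+e(70)\}$, and the last two points are high. So $p\in D$.

*Step 2.* Let $0<\theta\le5$ and $0<b\le1/2$. Use $J=\{0\}$ and $\Lambda(-be(-\theta/2),\theta/2)$. Here $x$ and $v$ are high. So $D$ contains
$$q=q_0-be(-\theta/2),\qquad\text{where }q_0=e(-30-\theta/2).$$

*Step 3.* The point $q_0$ lies on the unit circle, strictly between the points $y$ and $v$ of $\Lambda(0,\theta)$. It is at distance greater than 1 from all points of this lattice outside the rhombus. To see this, note that:

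- the other lattice points of norm 1 are more than $60^\circ$ away from $q_0$;
- the other points of norm $\sqrt3$ are more than $30^\circ$ away;
- no point of norm 2 is in the direction of $q_0$, and all remaining points have norm greater than 2.

Now take $x=p-(t/\sin\theta^\circ)\,e(-\theta)$. This point has height $t(1-\sin40^\circ)>0$, and it tends to 0 with $t$. Since $p\cdot q_0<0$, we have $|p-q_0|>1$. Choose $t$ small, and then $b$ small.

Then $J=\{p,q\}$ is separated, and for $\Lambda(x,\theta)$ we have $Y\subset\{x,y,v,w\}$. Both $x$ and $v$ are high, so $w\in D$. By choosing $\theta$ small first, this point of $D$ can be placed as close as desired to $w_0=(\sqrt3,0)$. Call it $w'$.

*Step 4.* Repeat Steps 1 and 2 with $\theta=5$, and consider $\Lambda(0,5)$. The vector $w_0-w$ has direction $87.5^\circ$ and length less than $0.16$. So only $w$ and its six neighbors can be within distance 1 of $w_0$.

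The neighbors in directions $25^\circ,85^\circ,145^\circ$ are high. The other three directions make obtuse angles with $w_0-w$, so those neighbors are at distance greater than 1 from $w_0$. Also $|w_0|>1$ and
$$|w_0-q_0|^2=4-2\sqrt3\cos32.5^\circ>1.$$

All these inequalities are strict. Choose $t$, $b$ and $x$ as in Step 3, with $t$ and $b$ sufficiently small, and take $w'$ sufficiently close to $w_0$. Then $J=\{p,q,w'\}$ is a separated subset of $D$. For $\Lambda(x,5)$, all points of $Y$ are high except possibly $y$ and $w$. This move improves $D$, a contradiction.

Steps 1 and 2 were each used twice, and Steps 3 and 4 once, for a total of six moves. $\square$

### 3.2 Local order at high rate

Let $W=[0,N]^2$ and $n_N=\rho(N+2)^2$. The next lemma is a stable form of the classical density bound for circle packings; see [6].

**Lemma 7.** *Every separated $I\subset W$ has $\#I\le n_N$. For each $\eta>0$ there is $C_\eta$ such that all but $C_\eta(n_N-\#I)$ points $x\in I$ have the following property. There is a lattice $\Lambda\ni x$ such that every point of $B(x,7)$ farther than $\eta$ from $\Lambda$ is within distance 1 of two points of $I$.*

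*Proof.* For a set $I$ with mutual distances at least 1, let $\omega(x)$ be the area of the Voronoi cell of $x$ inside $B(x,1/\sqrt3)$.

Other points of $I$ cut caps from this disc. The caps have disjoint interiors, because no open disc of radius $1/\sqrt3$ contains three points of $I$. Their half-angles $\phi$ are at most $\pi/6$ and sum to at most $\pi$. The cap area $(\phi-\sin\phi\cos\phi)/3$ is strictly convex on $[0,\pi/6]$. Hence $\omega(x)\ge1/\rho$, with equality only if $x$ is surrounded by a regular hexagon of side 1 in $I$.

Since $\sum\omega(x)\le(N+2)^2$, it follows that $\#I\le n_N$. It also follows that at most $(n_N-\#I)/(\rho\epsilon)$ points have $\omega>1/\rho+\epsilon$.

A point at distance at least $\eta$ from a lattice is within $1-\eta'$ of the vertices of a lattice triangle containing it, for some $\eta'=\eta'(\eta)\in(0,1/2)$. There is $\epsilon>0$ such that, if $\omega\le1/\rho+\epsilon$ throughout $I\cap B(x,12)$, then some lattice through $x$ has each of its points in $B(x,9)$ within $\eta'$ of $I$. This follows by compactness: in a limit as $\epsilon\to0$, every point near $x$ is surrounded by a regular hexagon, and adjacent hexagons belong to the same lattice.

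Such an $x$ has the required property. Each point with large $\omega$ excludes only boundedly many choices of $x$. $\square$

The cluster size will be
$$k=1\quad(\gamma=0),\qquad k=\ln\lambda/\beta\quad(\gamma>0).$$
Given a configuration $X$, say that a point $x$ is *$\eta$-ordered* if there is a lattice $\Lambda\ni x$ such that:

- $X$ has at most $C_1k$ points in $B(x,7)$;
- at most $\eta k$ of these points are farther than $\eta$ from $\Lambda$.

Here $C_1$ is an absolute constant fixed in the next proof.

**Lemma 8.** *Fix $\eta>0$. For all sufficiently large $\lambda$, and then all sufficiently large $N$, the process $X=X_W$ has a random separated set of $\eta$-ordered points in $W$ with expected size at least $N^2/2$.*

*Proof.* In this proof, $o(N^2)$ refers to taking $N\to\infty$ first and then $\lambda\to\infty$. The first task is to find a random separated $I\subset X$ such that
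$$\mathbb E\#I\ge\rho N^2-o(N^2),\qquad\mathbb E\#X\le2kn_N,\qquad\mathbb E\#X'=k\cdot o(N^2),\tag{5}$$
where $X'$ consists of the points of $X$ within distance 1 of two or more points of $I$.

If $\gamma=0$, take $I=X$, so that $X'$ is empty. We have $\mathbb E\lambda^{-\#X}\le e^{N^2-F(W)}$. Jensen's inequality and Lemmas 2 and 7 then give (5).

Suppose $\gamma>0$. For $z\in X$, let $d(z)=\#(X\cap B(z,1))$. Define
$$Q=\sum_{z\in X}d(z),\qquad\Phi=\frac{2\#X}{k}-\frac{Q}{k^2}.$$
This is a version of the Motzkin–Straus quadratic form [15]. Since $Q=\#X+2s(X)$,
$$\lambda^{\#X}h(X)=e^{\beta\#X/2}\,e^{\beta k^2\Phi/2}.$$
Therefore $\mathbb Ee^{-\beta k^2\Phi/2}=\exp(e^{\beta/2}N^2-F(W))$. Since $K\sim\beta k^2/2$, Jensen's inequality and Lemma 2 give $\mathbb E\Phi\ge\rho N^2-o(N^2)$.

Following Caro and Wei [4, 20], order $X$ uniformly at random. Let $I$ consist of the points that precede all other points within distance 1. Given $X$, a point $z$ belongs to $I$ with probability $1/d(z)\ge2/k-d(z)/k^2$. Hence $\mathbb E\#I\ge\mathbb E\Phi$, which is the first part of (5).

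The same construction, together with Cauchy–Schwarz, shows that every $U\subset X$ has a separated subset of size at least $(\#U)^2/Q$. Taking $U=X$ gives $(\mathbb E\#X)^2\le n_N\,\mathbb EQ$. Also $\mathbb E\Phi\ge0$ gives $\mathbb EQ\le2k\,\mathbb E\#X$. Thus
$$\mathbb E\#X\le2kn_N,\qquad\mathbb EQ\le4k^2n_N.$$

Now let $U$ be the set of points of $X$ farther than 1 from $I$. A separated subset of $U$ can be added to $I$, so $(\#U)^2\le(n_N-\#I)Q$. By Cauchy–Schwarz, $\mathbb E\#U=k\cdot o(N^2)$.

Let $m(z)=\#(I\cap B(z,1))$. The sum $\sum_{z\in X}m(z)=\sum_{x\in I}d(x)$ has conditional mean $\#X$ given $X$. Consequently
$$\mathbb E\#X'\le\mathbb E\sum_{z\in X}(m(z)-1)^+=\mathbb E\#U,$$
which completes (5).

Finally, discard three kinds of points from $I$. Note that a disc of radius 7 contains at most 225 points of $I$.

- The exceptions in Lemma 7 have expected number $o(N^2)$.
- The points with more than $\eta k$ points of $X'$ within distance 7 have expected number $o(N^2)$.
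- The points with more than $C_1k$ points of $X$ within distance 7 have expected number at most $450n_N/C_1$.

Take $C_1=2100$. The remaining points are $\eta$-ordered, and their expected number is at least $(\rho-\frac14)N^2-o(N^2)$. $\square$

### 3.3 Averaging over rigid motions

Write an orientation-preserving rigid motion $g$ as a rotation followed by a translation. Let $dg$ be the product of the uniform probability measure on rotations and Lebesgue measure on translations.

The next proof uses Finner's inequality [7]. Suppose nonnegative functions $\phi_j$ depend on a finite family of independent random elements, and each element is used by at most $n$ of the functions. Then
$$\mathbb E\prod_j\phi_j^{1/n}\le\prod_j(\mathbb E\phi_j)^{1/n}.$$

**Lemma 9.** *Let $A$ be a finite union of cells of the grid $\tau\mathbb Z^2$. Let $\psi$ be a bounded measurable function of configurations in $A$. Then*
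$$F(A)-P|A|\ge\liminf_{N\to\infty}\frac1{N^2}\int_{A\subset gW}\mathbb E\,\psi(gX_W\cap A)\,dg-\ln\mathbb Ee^{\psi(X_A)}.$$

*Proof.* Fix $g$. Consider the motions $g_z=g+z$ with $z\in\tau\mathbb Z^2$ and $A\subset g_zW$, and let $m$ be their number. The sets $g_z^{-1}A$ are unions of cells of one grid. Each cell belongs to at most $n=|A|/\tau^2$ of them.

Each pair of points is therefore counted at most $n$ times, so for almost every configuration $x$ in $W$,
$$h(x)\le\prod_zh(g_zx\cap A)^{1/n}.$$
The restrictions of a Poisson process to different cells are independent. Apply Finner's inequality to the functions $(he^\psi)(g_zx\cap A)$. This gives
$$Z(W)\,\mathbb E\exp\Big(\frac1n\sum_z\psi(g_zX_W\cap A)\Big)\le\big(Z(A)\,\mathbb Ee^{\psi(X_A)}\big)^{m/n}.$$
Use Jensen's inequality, take logarithms, and multiply by $|A|$:
$$|A|\ln Z(W)+\tau^2\sum_z\mathbb E\,\psi(g_zX_W\cap A)\le\tau^2m\big(\ln Z(A)+\ln\mathbb Ee^{\psi(X_A)}\big).$$

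Average over $g$ with uniform rotation and uniform translation in $[0,\tau)^2$. The sum becomes the integral in the statement, and $\tau^2m$ becomes $N^2+O(N)$. Divide by $N^2$ and use $N^{-2}\ln Z(W)\to P-\lambda$. $\square$

### 3.4 Proof of Theorem 2

Lemma 2 gives $|F(A)-F(A')|\le\lambda|A\triangle A'|$. So it suffices to treat finite unions of grid cells, with constants independent of the grid.

Choose $\delta\in(0,1/100)$ so that, in each of the six moves, the points of $J$ are farther than $1+10\delta$ from each other and from $\Lambda\setminus Y$. Note that $1\le\#Y\le49$. Put
$$\chi=\lceil2/\delta\rceil^2,\qquad a=\min\Big\{\frac1{20\chi},\ \frac{\pi\delta^2}{40\cdot49\,C_1}\Big\},\qquad D=\{z:|A\cap B(z,4\delta)|\ge a\}.$$
The set $D$ is compact. From now on, $\lambda$ is large in terms of these constants and $\gamma$.

**Case 1: $|A\setminus D|\ge|A|/2$.** Tile the plane with squares of side $\delta$. Color them with $\chi$ colors so that squares of the same color are farther than 1 apart. One color carries at least $|A|/(2\chi)$ of the area of $A\setminus D$, and each square carries less than $a$.

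Additivity of $F$ and concavity of $f$ give
$$F(A)\ge\frac{|A|}{2\chi a}f(\lambda a)\ge5K|A|\ge P|A|+K\sqrt{|A|/2}.$$

**Case 2: $|A\setminus D|<|A|/2$.** Then $|D|\ge|A|/2$, so one coordinate projection of $D$ has length at least $\sqrt{|A|/2}$. Say it is the horizontal one. Choose
$$M\ge\frac{\sqrt{|A|/2}}{2R_0+10}$$
points of this projection, spaced at least $2R_0+10$ apart. Along each corresponding vertical line, lower a disc of radius $R_0$ until it first touches $D$. This gives contact points $z_1,\dots,z_M$ at mutual distances at least 10.

By Lemma 6, a rotated and translated copy $(J_i,\Lambda_i)$ of one of the six moves improves $D$, with $J_i\subset B(z_i,2)$. Let $Y_i$ be its set $Y$. The sets
$$V_i=\bigcup_{z\in J_i}B(z,1+4\delta)$$
are disjoint. Let $E_i$ be the event that a configuration has at most $k/10$ points in
$$V_i\setminus\bigcup_{y\in Y_i\cap D}B(y,4\delta).\tag{6}$$
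Lemma 9 will be applied with $\psi=\frac K2\sum_i\mathbb I(E_i)$.

*The events are rare for $X_A$.* Condition on all points outside $V_i$. The discs $B(z,4\delta)$ with $z\in J_i$ do not interact with each other or with those outside points. Each contains area at least $a$ of $A$. So the conditional partition function is at least $\exp(\#J_i\,f(\lambda a))$.

For an upper bound on the weight of $E_i$, discard all interactions except those within the discs removed in (6). There are at most $\#J_i-1$ such discs, and each contributes at most $e^K$. The remaining points contribute at most
$$\sum_{n\le k/10}\frac{(\lambda|V_i|)^n}{n!}\le e^{|V_i|}\lambda^{k/10}.$$

Now $f(\lambda a)\sim K$ and $k\ln\lambda\le(2+o(1))K$. So the conditional probability of $E_i$ is at most $\exp(-0.8K+o(K))\le e^{-K/2}$. Each $E_i$ depends only on the points in $V_i$, so successive conditioning gives
$$\mathbb Ee^{\psi(X_A)}\le2^M.\tag{7}$$

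*The events are common for a moved copy of $X_W$.* Fix $i$ and a point $y_0\in Y_i$. Fix a realization of $X_W$, and let $x$ be a $\delta$-ordered point with lattice $\Lambda'$. Choose a rotation taking $\Lambda'-x$ to $\Lambda_i-y_0$.

Let $G_x$ be the set of motions $g$ such that $gx\in B(y_0,\delta)$ and the rotation of $g$ is within $\delta/10$ radians of the chosen one. This set has measure $\delta^3/10$.

If $g\in G_x$ and $g\xi\in V_i$, then $\xi\in B(x,7)$. At most $\delta k\le k/20$ such points $\xi\in X_W$ are farther than $\delta$ from $\Lambda'$. For every other one, $g\xi$ is within $3\delta$ of some $y\in\Lambda_i$. This $y$ is within $1+7\delta$ of $J_i$, so $y\in Y_i$. Thus $g\xi$ can lie in both $A$ and the set (6) only if it lies in
$$\bigcup_{y\in Y_i\setminus D}\big(A\cap B(y,4\delta)\big).$$

This union has area at most $49a$. For $g$ uniform in $G_x$, the density of $g\xi$ is at most $1/(\pi\delta^2)$. The mean number of points of $X_W\cap B(x,7)$ landing in the union is therefore at most
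$$\frac{49\,a\,C_1k}{\pi\delta^2}\le\frac{k}{40}.$$
By Markov's inequality, this number is at most $k/20$ for at least half of $G_x$. For those motions, $gX_W\cap A\in E_i$.

The sets $G_x$ are disjoint as $x$ ranges over a separated set. Apart from $O(N)$ points $x$ near the boundary of $W$, all their motions satisfy $A\subset gW$. Lemma 8 now gives
$$\liminf_{N\to\infty}\frac1{N^2}\int_{A\subset gW}\mathbb P(gX_W\cap A\in E_i)\,dg\ge\frac{\delta^3}{40}.\tag{8}$$

Combining (7), (8) and Lemma 9,
$$F(A)-P|A|\ge M\Big(\frac{K\delta^3}{80}-\ln2\Big)\ge\frac{MK\delta^3}{160}.$$
The lower bound on $M$ completes the proof. $\square$

*Proof of Corollary 3.* Let $\gamma=0$, and let $A$ be compact with $|A|>1/2$. Then $e^{F(A)}$ is a polynomial in $\lambda$ whose degree is at most the largest size of a separated subset of $A$. Divide Theorem 2 by $\ln\lambda$, let $\lambda\to\infty$, and use Lemma 2.

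General measurable sets of area greater than $1/2$ follow by approximation from within by compact sets. If $0<|A|\le1/2$, a single point suffices when $c\le1/2$. $\square$

## 4 The lower bound for stitching

### 4.1 Bounded rates

When $\lambda$ is bounded, an elementary estimate replaces Theorem 2.

**Lemma 10.** *Fix $\lambda_1$. There is $c>0$, depending on $\gamma$ and $\lambda_1$, such that for $1\le\lambda\le\lambda_1$ and $L\ge1$, every Borel partition of $S$ into two parts of area at least $L^2/3$ has seam cost at least $cL$.*

*Proof.* Let the parts be $A_1,A_2$. Divide $S$ into an $m\times m$ array of cells with $m=\lceil3L\rceil$. The cell side lies between $1/4$ and $1/3$.

Say a cell has *type $j$* if $A_j$ occupies at least a quarter of it. Every cell has at least one type, and at least $1/9$ of the cells have each type.

At least $m/9$ rows, or at least $m/9$ columns, contain both types. Indeed, if some row has no cell of type 2, then every column containing type 2 contains both. Otherwise, every row containing type 1 contains both.

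Each such line contains cells $Q_1,Q_2$ of types 1 and 2 that are equal or adjacent. Their union has diameter less than 1. Keep at least $m/90$ of these pairs, from lines at least ten indices apart.

Condition $X_{A_j}$ on its points farther than 1 from $Q_j$. The conditional partition function is at most $e^{9\lambda}$, and the configurations consisting of a single point in $Q_j$ have weight at least $\lambda/64$. So $Q_j$ is occupied with conditional probability at least $p=e^{-9\lambda_1}/64$.

For independent $X_{A_1}$ and $X_{A_2}$, each retained pair of cells therefore produces a close pair across the seam with conditional probability at least $p^2$. Hence
$$e^{-\Delta}\le\big(1-(1-\gamma)p^2\big)^{m/90}.\qquad\square$$

### 4.2 Proof of Theorem 1

The upper bound is Lemma 3. For the lower bound, use the tree from Section 2.2. Fix $\epsilon\in(0,1/3)$ with $c_0/\sqrt{3\epsilon}\ge13$. If $\epsilon L^2\le1/2$, then Lemma 5 applied to $S$ gives the result for a large enough $C$. So assume $\epsilon L^2>1/2$.

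**Large rates.** Let $\lambda\ge\lambda_1$, where $\lambda_1\ge\lambda_0$ is a sufficiently large constant. Call a node *big* if its area exceeds $\epsilon L^2$. If some big node is a leaf, then
$$\ln T(S)\ge(\epsilon\lambda-16K)L^2\ge H(\lambda)+KL,$$
since $H(\lambda)$ and $K$ are $o(\lambda)$.

Otherwise every big node has two children. The children of big nodes that are not themselves big form a partition of $S$. Merge them greedily into sets $G_1,G_2,\dots$ with areas in $(\epsilon L^2,3\epsilon L^2]$. Then $\sum_j\sqrt{|G_j|}\ge L/\sqrt{3\epsilon}$.

The seam costs of the big nodes telescope. By subadditivity, Theorem 2 and Lemma 2,
$$\sum_{A\text{ big}}\Delta(A)\ge\sum_jF(G_j)-F(S)\ge\frac{c_0KL}{\sqrt{3\epsilon}}-P(2L+1)\ge KL.$$

The big nodes with no big child are disjoint, so there are fewer than $1/\epsilon$ of them. The paths from the root to these nodes cover all big nodes. Hence one such path has total seam cost at least $\epsilon KL$.

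Extend this path to the larger child of its last node, which has area at least $\epsilon L^2/2$. By (1) and Lemma 5,
$$\ln T(S)\ge\epsilon KL+H(\lambda)-2K\ln(16/\epsilon)-6K.$$

**Bounded rates.** Let $1\le\lambda\le\lambda_1$. Follow the larger child from the root until reaching either a node of area at most $2L^2/3$ or a leaf of greater area. In the first case, let $A$ be that node. In the second, let $A$ be a subset of the leaf with area $L^2/2$.

In both cases $A$ and $S\setminus A$ have area at least $L^2/3$. By (1) or (2), together with Lemmas 2 and 10,
$$\ln T(S)\ge F(A)+F(S\setminus A)-F(S)\ge cL.$$
Both $H(\lambda)$ and $K$ are bounded in this range, and $K\ge\ln2$. Adjusting the constants completes the proof. $\square$

### 4.3 The role of the Euclidean distance

The term $cLf(\lambda)$ is not forced by the recursion alone. Take $\gamma=0$ and integer $L$, and measure distances in the maximum norm. For a rectangle $R$ with integer sides, $e^{F(R)}$ is then a polynomial in $\lambda$ of degree exactly $|R|$. So a cut along an integer line has seam cost bounded by a constant depending only on $L$.

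Cut $S$ into unit cells in this way, and then bisect as in Lemma 3. The resulting scheme gives
$$\ln T(S)\le H(\lambda)+C\ln\lambda+C_L,$$
with $C$ independent of $L$. Thus Theorem 1 is false for the maximum norm, where well-placed seams remove the whole term $L\ln\lambda$.

## 5 Conclusion

For the Strauss process on a Euclidean square, bisection is essentially the best way to stitch. It matches every other scheme in the term $H(\lambda)$ and, for large $L$, matches the term $Lf(\lambda)$ up to a constant factor. Any larger improvement must change the sampling or acceptance rule, not just the partitions.

The lower bound is unconditional, but it concerns stitching schemes and not all samplers. The proof uses compactness and gives no useful numerical value for $c$. The best constant in the second term remains open, as do the analogues of Theorem 2 and Corollary 3 in higher dimensions.
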